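\documentclass[10pt,journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Symmetric-Matrix Proof of Achievability for Combinatorial Multi-Access Coded Caching with Private Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a caching network with $N$ files and $K$ users, in which every $r$-subset of the access caches is read by one user and every user also owns a private cache. Singh, Mahesh and Rajan obtained an achievable rate for private caches of size $N/K$ by analyzing an iterative delivery algorithm. We give a short proof of their theorem with the same rate and subpacketization, using uncoded placement and XOR transmissions. The proof rests on a single symmetric matrix: once a user cancels its cached terms, each subfile it needs can be read from one row. No delivery algorithm or computation of coding gains is required. As a by-product, if coding over a sufficiently large finite field is allowed, the same matrix yields a closed-form rate that never exceeds theirs. At integer values of the access cache replication factor, the new rate is strictly smaller whenever that factor and their rate are both positive.
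\end{abstract}

\begin{IEEEkeywords}
Coded caching, combinatorial multi-access network, private caches, symmetric matrix
\end{IEEEkeywords}

\section{Introduction}
In \textit{coded caching}, due to Maddah-Ali and Niesen \cite{MAN}, a server fills caches before it knows what the users will request. Later it broadcasts combinations of file fragments, and each user cancels the unwanted fragments with the help of its cache. The aim is to keep the broadcast short for every choice of requests.

The scheme of \cite{MAN}, known as the MAN scheme, gives each user one dedicated cache. In multi-access networks \cite{HKD}, a user reads several shared caches. Muralidhar, Katyal and Rajan \cite{MKR} extended the MAN scheme to the combinatorial multi-access network, which has a user for every $r$-subset of the caches. Networks in which a user reads one shared cache and one private cache were treated in \cite{PNR}.

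Singh, Mahesh and Rajan \cite{SMR} brought these features together in the combinatorial multi-access plus private (CMAP) model. Their main result \cite[Theorem~2]{SMR} is an achievable rate for private caches of size $N/K$. Their proof picks a fragment that has not yet been served, expands it into a transmission using three operators (\textit{flip}, $swap_o$ and $swap_{no}$), updates the users' demand sets, and repeats. It then finds the size of each transmission by enumerating swaps, and divides the number of demanded fragments of each kind by that size. This last step also requires that no fragment be served twice. The sequel \cite{SMR2} treats further private cache sizes under an intersection condition, again with flips, swaps and an iterative delivery. We know of no other proof of the theorem.

\subsection{Our Contributions}
\begin{itemize}
\item We prove \cite[Theorem~2]{SMR} in full from one observation about a symmetric matrix (Lemma~\ref{lem}). The matrix replaces the three operators and the algorithm. The transmissions are counted directly, so we need neither their sizes nor the fact that they partition the demands.
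\item We show that, over a large enough finite field, the same lemma gives a delivery rule with no case distinction and a closed-form rate that is at least as good. The proof of the main theorem does not depend on this addition.
\end{itemize}
The placement is that of \cite{SMR}, with different labels. Remarks~\ref{rem1} and~\ref{rem2} describe what else comes from earlier work.

\textit{Organization of the paper:} Section~\ref{model} fixes the model and Section~\ref{results} states the results. The whole proof of the main theorem is in Section~\ref{xor}, and the improved rate is derived in Section~\ref{field}. Section~\ref{num} compares the two rates numerically, and Section~\ref{concl} concludes.

\textit{Notation:} We write $[n]=\{1,\dots,n\}$ and use $\oplus$ for bitwise XOR. An empty XOR is zero, and $\binom nk=0$ unless $0\le k\le n$.

\section{System Model and Preliminaries}\label{model}
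\subsection{System Model}
In the $(\Lambda,r,M_a,M_p,N)$-CMAP system, a server holds files $W_1,\dots,W_N$ of $B$ bits each. There are $\Lambda$ access caches, each of size $M_a$ files. The $K=\binom{\Lambda}{r}$ users are the $r$-subsets of $[\Lambda]$, where $1\le r\le\Lambda$. User $U$ reads the access caches $a\in U$ and a private cache of size $M_p$ files.
\begin{enumerate}
\item \textit{Placement phase:} Every file is cut into $F$ equal parts, called mini-subfiles, which are copied into the caches without coding. The number $F$ is the subpacketization, and we take $B$ to be a multiple of $F$.
\item \textit{Delivery phase:} Each user $U$ requests a file $W_{d_U}$. The server broadcasts transmissions, each as long as one mini-subfile, over an error-free link.
\end{enumerate}
A worst-case rate $R$ is achievable if, for every demand vector, $RF$ transmissions and the cache contents let all users recover their files.

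\subsection{MAN Schemes}
Two known ideas motivate the construction, although no result about them is needed. In the MAN scheme with caches of size $N/K$ \cite{MAN}, two users who each store a fragment wanted by the other are served by the XOR of those fragments. In its multi-access version \cite{MKR}, subfiles are indexed by $t$-subsets of the caches, and one XOR serves all users contained in a given $(t+r)$-subset.

\section{Main Results}\label{results}
The first theorem is \cite[Theorem~2]{SMR}.

\begin{thm}[Achievability]\label{thm1}
Let $M_p=N/K$, and let $t=\Lambda M_a/N$ be an integer with $0\le t\le\Lambda$. Then uncoded placement and XOR transmissions achieve the worst-case rate
\begin{equation}\label{rate}
R=\frac{\binom{\Lambda-t-r}{r}}{\binom{t+r}{t}}+\sum_{i=1}^{r-1}\frac{\binom ri\binom{\Lambda-t-r}{r-i}}{2\binom{t+i}{i}}
\end{equation}
with subpacketization $F=\binom{\Lambda}{t}\binom{\Lambda-t}{r}$.
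\end{thm}
\begin{proof}
See Section~\ref{xor}.
\end{proof}

For $t>\Lambda-r$, the expressions for $R$ and $F$ both vanish, and the statement means that no transmission is needed. To see this, cut each file into equal parts indexed by the $t$-subsets $S$ of $[\Lambda]$, and store part $S$ in the access caches $a\in S$. Each access cache holds $tN/\Lambda=M_a$ files, and every $S$ meets every user. From now on we assume $t\le\Lambda-r$ and put
\[
L=\binom{\Lambda}{t+r},\qquad m=\binom{\Lambda-t}{r}.
\]

\begin{thm}[Closed-form rate]\label{thm2}
In the setting of Theorem~\ref{thm1}, let $t\le\Lambda-r$. Suppose that $q=2^{B/F}\ge L$ and that transmissions may be $\mathbb F_q$-linear combinations of mini-subfiles. Then the same placement achieves
\begin{equation}\label{rate2}
R'=\frac{m-1}{\binom{t+r}{t}}\left(1-\frac{m}{2L}\right).
\end{equation}
Moreover $R'\le R$, and $R'<R$ if $1\le t<\Lambda-r$.
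\end{thm}
\begin{proof}
See Section~\ref{field}.
\end{proof}

\section{Achievability}\label{proofs}
Throughout this section, $S,T$ denote $t$-subsets of $[\Lambda]$ and $U,V$ denote $r$-subsets. The letters $C,D$ denote $(t+r)$-subsets, which we call \emph{groups}. There are $L$ groups, and each $S$ lies in $m$ of them.

\subsection{Achievability Scheme}\label{xor}
We begin with an illustration, which the proof does not rely on.

\begin{example}
Let $\Lambda=4$, $r=2$ and $t=1$. The groups are $123$, $124$, $134$ and $234$. File $W_n$ has twelve mini-subfiles $W_{n,s,D}$ with $s\in D$. Each is stored in access cache $s$ and in the private cache of user $D\setminus\{s\}$. The server forms a symmetric $4\times4$ matrix $X$ with zero diagonal, indexed by the groups. A typical entry is
\[
X(123,124)=W_{d_{23},1,124}\oplus W_{d_{24},1,123}\oplus W_{d_{13},2,124}\oplus W_{d_{14},2,123}.
\]
User $23$ has the second term in its private cache and the last two in access cache $2$. After such cancellations, row $123$ looks to this user like
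\[
\big(\,0,\ W_{d_{23},1,124},\ W_{d_{23},1,134},\ 0\,\big),
\]
which is exactly what it lacks. The six entries above the diagonal serve all users, at rate $1/2$.
\end{example}

We now prove Theorem~\ref{thm1}.

\textit{Placement Phase:} Cut $W_n$ into mini-subfiles $W_{n,S,D}$, one for each pair $S\subseteq D$. Counting these pairs in two ways gives
\[
F=\binom{\Lambda}{t}\binom{\Lambda-t}{r}=L\binom{t+r}{t}.
\]
Store $W_{n,S,D}$ in the $t$ access caches $a\in S$ and in the private cache of user $D\setminus S$. This rule is invariant under permutations of $[\Lambda]$. Hence each access cache holds $tN/\Lambda=M_a$ files, and each private cache holds $N/K=M_p$ files.

\textit{Delivery Phase:} Define an $L\times L$ matrix $X$ by
\begin{equation}\label{X}
X(C,D)=\bigoplus_{T\subseteq C\cap D}\Big(W_{d_{C\setminus T},T,D}\oplus W_{d_{D\setminus T},T,C}\Big).
\end{equation}
It is symmetric and has zero diagonal. Call two distinct groups \emph{close} if they share more than $t$ elements. The server sends
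\begin{enumerate}
\item[(a)] the entry $X(C,D)$, for each unordered pair of close groups;
\item[(b)] the sum $\bigoplus_{T\subseteq C}X(C,T\cup V)$, for each group $C$ and each $V$ disjoint from $C$.
\end{enumerate}

\begin{lem}\label{lem}
Let $S\subseteq C$, $U=C\setminus S$ and $D\ne C$. Cancelling from $X(C,D)$ the terms in the caches of user $U$ leaves $W_{d_U,S,D}$ if $S\subseteq D$, and zero otherwise.
\end{lem}
\begin{proof}
Every $T\subseteq C$ other than $S$ meets $U$, so both terms of \eqref{X} indexed by such a $T$ are in an access cache of $U$. The index $T=S$ occurs exactly when $S\subseteq D$. Its first term is $W_{d_U,S,D}$, and its second term is in the private cache of $C\setminus S=U$.
\end{proof}

\textit{Decodability:} Suppose that $U$ lacks $W_{d_U,S,D}$. Then $S\cap U=\emptyset$, and the group $C=U\cup S$ differs from $D$. If $C$ and $D$ are close, Lemma~\ref{lem} recovers the mini-subfile from (a). Otherwise $C\cap D=S$, so $V=D\setminus S$ is disjoint from $C$. Among the groups $T\cup V$ with $T\subseteq C$, only $D$ contains $S$. Lemma~\ref{lem} therefore recovers the mini-subfile from (b).

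\textit{Performance:} For a fixed group $C$, the number of close groups and the number of disjoint $r$-sets are, respectively,
\[
b=\sum_{i=1}^{r-1}\binom{t+r}{t+i}\binom{\Lambda-t-r}{r-i},\qquad c=\binom{\Lambda-t-r}{r}.
\]
Thus there are $L(c+b/2)$ transmissions. Dividing by $F=L\binom{t+r}{t}$ and using $\binom{t+r}{t+i}\binom{t+i}{i}=\binom{t+r}{t}\binom ri$ gives \eqref{rate}. This proves Theorem~\ref{thm1}.\hfill$\blacksquare$

\begin{remark}\label{rem1}
Our $W_{n,S,D}$ is the mini-subfile written $W_{n,S,D\setminus S}$ in \cite{SMR}. Under this translation, the transmissions (a) are the ones that the algorithm of \cite{SMR} produces for overlapping index sets. The transmissions (b) differ from its remaining ones by terms that the intended users have cached. Each bracket in \eqref{X} is a pairwise MAN transmission, and the cancellation of all $T\ne S$ is the mechanism of \cite{MKR}. What is new is the indexing by pairs of groups, which puts every transmission in a row of one symmetric matrix and reduces all decoding to Lemma~\ref{lem}.
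\end{remark}

\subsection{A Closed-Form Rate}\label{field}
Lemma~\ref{lem} shows that a user contained in $C$ knows all but $m-1$ entries of row $C$. It therefore suffices to give $m-1$ suitable parity checks of each row, and symmetry makes some of these redundant. This is the idea of Theorem~\ref{thm2}, which we now prove.

\textit{Delivery Phase:} Regard mini-subfiles as elements of $\mathbb F_q$, with XOR as addition. Choose distinct elements $\alpha_C\in\mathbb F_q$, one for each group. Let $G$ be the invertible $L\times L$ Vandermonde matrix whose row $C$ is $(1,\alpha_C,\dots,\alpha_C^{L-1})$. The server sends the entries of
\[
Y=G^{\mathsf T}XG
\]
that lie below the diagonal in the first $m-1$ columns.

\textit{Decodability:} The matrix $Y$ is symmetric. Its diagonal is zero, because $X$ has zero diagonal and the contributions of $X(C,D)$ and $X(D,C)$ cancel in characteristic two. Every user thus knows the first $m-1$ columns of $Y$, and hence those of $XG=(G^{\mathsf T})^{-1}Y$. Let $S\cap U=\emptyset$ and $C=U\cup S$. By Lemma~\ref{lem}, row $C$ of $XG$ gives user $U$ the values
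\[
\sum_{D\supseteq S,\ D\ne C}\alpha_D^{\,k}\,W_{d_U,S,D},\qquad 0\le k\le m-2 .
\]
This is an invertible Vandermonde system in the $m-1$ mini-subfiles with index $S$ that $U$ lacks.

\textit{Performance:} The number of transmissions is
\begin{equation}\label{count2}
\sum_{j=1}^{m-1}(L-j)=L(m-1)-\frac{m(m-1)}2=R'F .
\end{equation}

\textit{Comparison with $R$:} Fix a group $C$. Choose $t$-subsets $S,S'$ of $C$ whose union is as large as possible, and let $e$ be the number of groups other than $C$ that contain both. Each of $S$ and $S'$ lies in $m-1-c$ groups close to $C$. Hence $b\ge2(m-1-c)-e$, and
\[
RF=L(c+b/2)\ge L(m-1)-\frac{Le}{2}.
\]
By \eqref{count2}, it remains to show that $Le\le m(m-1)$.

If $t\ge r$, then $S\cup S'=C$ and $e=0$. If $t<r$, then $|S\cup S'|=2t$. With $h=\Lambda-t-r$ we get
\[
L(e+1)=\binom{\Lambda}{h}\binom{\Lambda-2t}{h}\le\binom{\Lambda-t}{h}^{2}=m^2,
\]
since $0<(\Lambda-j)(\Lambda-2t-j)\le(\Lambda-t-j)^2$ for $0\le j<h$. So $Le\le m^2-L\le m(m-1)$. When $1\le t<\Lambda-r$ we have $L>m\ge2$, and then $Le<m(m-1)$ in both cases. This proves Theorem~\ref{thm2}.\hfill$\blacksquare$

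\begin{remark}\label{rem2}
Multiplying a symmetric matrix by a Vandermonde matrix is the device behind the product-matrix regenerating codes of Rashmi, Shah and Kumar \cite{RSK}. Related symmetric constructions are used for erasure codes on graphs \cite{YY,CCS}. Lemma~\ref{lem} is what makes the device applicable to the CMAP system.
\end{remark}

\section{Numerical Comparison}\label{num}
The table lists the number of transmissions made by the two schemes for $M_p=N/K$.
\begin{center}
\begin{tabular}{c|c|c|c}
$(\Lambda,r,t)$ & $F$ & $RF$ (XOR) & $R'F$ (over $\mathbb F_q$, $q\ge L$)\\ \hline
$(4,2,1)$ & 12 & 6 & 5\\
$(5,2,1)$ & 30 & 40 & 35\\
$(6,2,1)$ & 60 & 150 & 135\\
$(6,2,2)$ & 90 & 75 & 60\\
$(6,3,1)$ & 60 & 105 & 90
\end{tabular}
\end{center}
The values $6$ and $40$ agree with Examples~1 and~2 of \cite{SMR}. In the first row, Theorem~\ref{thm2} meets the lower bound of five transmissions that \cite[Theorem~3]{SMR} gives for this placement.

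\section{Conclusions}\label{concl}
For private caches of size $N/K$, the achievability theorem of \cite{SMR} follows from one symmetric matrix, one cancellation lemma and a count of pairs of sets. Over a sufficiently large field, the same matrix gives the closed-form rate \eqref{rate2}, which is strictly smaller for integers $1\le t<\Lambda-r$. We do not claim that this rate is optimal in general.

\end{document}
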